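# A short proof of the minimization principle for the diffusion bridge of diurnal fish migration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intraday count of migrating fish has been modeled by a square-root diffusion whose reversion rate blows up at sunset. Yoshioka showed that this rate is the optimal control of a terminally constrained problem with a suitably weighted power cost, and that the value of the problem is the limit of penalized values. We give a short proof of this result from two elementary facts: the expected outflow cannot exceed the initial count plus the supply, and the running cost obeys Young's inequality. The proof needs no Hamilton–Jacobi–Bellman equation, verification theorem, variance formula, or estimate of the penalty term. It applies to every positive continuous rate with a divergent integral, provided that the value is allowed to be infinite. For the rates $c/(T-t)+O(1)$ of the original theorem and the cost exponent $m+1$, the value is finite exactly when $c<1+1/m$. Whenever the value is finite, the bridge is the only optimal state process.

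**Keywords**

Diffusion bridge, Optimal control, Terminal constraint, Penalty method, Young's inequality

## 1. Introduction

This paper gives a simpler proof of the main theorem of Yoshioka [1], which characterizes a diffusion bridge for fish counts as the solution of a control problem.

### 1.1 Problem background

Juvenile *Ayu* (*Plecoglossus altivelis altivelis*) swim upstream in daylight, so their count at a fixed station starts and ends each day at zero. Yoshioka [2] described the count by a square-root diffusion that is driven to zero at sunset by an unbounded reversion rate. The model has since been applied on daily as well as intraday timescales [3]. Yoshioka and Louriki [4] established well-posedness for a version with random initial and terminal times and more singular coefficients.

An optimality principle for the rate first appeared in [5], where an unweighted cost yields the rates $c/(T-t)$ with $1<c<2$. A time-dependent weight was introduced in [1] to remove this restriction. The main theorem there (Proposition 3, which builds on Proposition 1 and contains Proposition 2) covers rates of the form $c/(T-t)+O(1)$.

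The proof in [1], which is the only one known to us, has four stages:

1. A Hamilton–Jacobi–Bellman (HJB) equation is solved for a penalized problem, and a verification theorem of Pham [6] is invoked outside its Lipschitz setting.
2. The controlled process is extended to the terminal time through its mean and variance.
3. The expected penalty is computed explicitly in order to show that it vanishes in the limit.
4. Further moment calculations give the terminal condition of the bridge, and the two problems are compared.

Penalization is also a standard tool for terminal constraints in optimal liquidation. The work closest to ours in method is that of Ankirchner, Jeanblanc, and Kruse [7], where the state has absolutely continuous paths and the cost coefficients are random.

### 1.2 Aim and contribution

Our aim is to prove the main theorem of [1] in full, using none of its intermediate results. The proof has two ingredients.

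The first is a balance of mass. The quadratic variation of the noise is bounded by a constant times the cumulative outflow, and the expected outflow is bounded because the count is non-negative. This one observation shows that the noise is a true martingale under *every* control, that the count has a terminal value, and that the bridge ends at zero.

The second is Young's inequality, applied to the equation for the mean count. It gives a single identity that serves both the penalized and the constrained problems. The volatility does not appear in this identity.

The problems and their solution formulae are due to [1,5], and our use of Young's inequality corresponds to the minimization in their HJB equation. The final comparison, in which a non-negative terminal term is dropped and the value is squeezed by penalized values, follows the proof of Theorem 3.2 in [7]. That proof also obtains its terminal constraint from the convergence of a non-negative supermartingale, although a different one. Our contribution is the balance argument for this model and the resulting reduction of the whole theorem to one identity.

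**Section 2** introduces the bridge and the balance of mass. **Section 3** states the optimality results, **Section 4** specializes them to the model fitted to *Ayu*, and **Section 5** closes the paper. The proofs of the propositions are in the **Appendix**.

## 2. Diffusion bridge

### 2.1 The model

Fix $T>0$ and positive continuous functions $a$ (source) and $\sigma$ (volatility) on $[0,T]$. This covers constant coefficients as well as the time-dependent ones in Remark 4 of [1]. Let $B$ be a standard Brownian motion with respect to a filtration satisfying the usual conditions. The bridge is

$$\mathrm dX_s=(a_s-h_sX_s)\,\mathrm ds+\sigma_s\sqrt{h_sX_s}\,\mathrm dB_s,\quad 0<s<T,\qquad X_0=0. \tag{1}$$

We assume that the rate $h$ is positive and continuous on $[0,T)$ and that

$$H_s:=\int_0^s h_q\,\mathrm dq\to+\infty\quad\text{as } s\uparrow T. \tag{2}$$

Condition (2) is weaker than the assumption in [1], namely that for some $c,c'>0$,

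$$\frac{c}{T-s}\le h_s\le\frac{c}{T-s}+c',\quad 0<s<T. \tag{3}$$

### 2.2 Model properties

Let $0\le t<T$ and $x\ge0$. A *control* from $(t,x)$ is a non-negative progressively measurable process $u$ on $[t,T)$, together with a non-negative continuous adapted process $X$, such that $uX$ is almost surely locally integrable on $[t,T)$ and

$$\mathrm dX_s=(a_s-u_sX_s)\,\mathrm ds+\sigma_s\sqrt{u_sX_s}\,\mathrm dB_s,\quad t<s<T,\qquad X_t=x. \tag{4}$$

We denote the pair simply by $u$. It may be random and unbounded, and no moment condition is imposed.

***Proposition 1 (Balance of mass)***

*(a) For every control, the limit $X_T=\lim_{s\uparrow T}X_s$ exists and is finite almost surely, $\mathbb E\int_t^Tu_sX_s\,\mathrm ds<+\infty$, and*

$$y_r:=\mathbb E[X_r]=x+\int_t^r\big(a_s-\mathbb E[u_sX_s]\big)\,\mathrm ds,\quad t\le r\le T. \tag{5}$$

*(b) Every deterministic continuous function $u\ge0$ on $[t,T)$ defines a control with a pathwise unique $X$. If $\int_t^Tu_s\,\mathrm ds=+\infty$, then $X_T=0$ almost surely.*

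## 3. Control problem

### 3.1 Schrödinger Bridge

Fix $m>0$ and a positive continuous weight $w$ on $[0,T)$ such that

$$\int_0^Tw_s^{1/m}\,\mathrm ds<+\infty. \tag{6}$$

The running cost up to time $r$ is

$$L_r(u)=\mathbb E\int_t^r\frac{X_su_s^{m+1}}{(m+1)w_s}\,\mathrm ds\in[0,+\infty].$$

Following [1], we consider a problem with a prescribed endpoint, as in a Schrödinger Bridge, and its penalized version.

**Problem O.** Find $\Phi(t,x)=\inf_uJ(t,x;u)$, where $J(t,x;u)=L_T(u)$ if $X_T=0$ almost surely and $J(t,x;u)=+\infty$ otherwise.

**Problem P.** For $\eta>0$, find $\Phi_\eta(t,x)=\inf_uJ_\eta(t,x;u)$, where $J_\eta(t,x;u)=L_T(u)+\eta^{-1}\mathbb E[X_T]$.

Clearly $J_\eta\le J$, and hence $\Phi_\eta\le\Phi$. In [1], only controls with finite running cost are called admissible. Discarding the others changes neither infimum.

### 3.2 Penalized problem

For $\eta\ge0$ and $0\le s<T$, set

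$$A_{\eta,s}=\left(\eta^{1/m}+\frac1{m+1}\int_s^Tw_q^{1/m}\,\mathrm dq\right)^{-m},\qquad k_{\eta,s}=(w_sA_{\eta,s})^{1/m}, \tag{7}$$

and

$$V_\eta(t,x)=A_{\eta,t}\,x+\int_t^Ta_sA_{\eta,s}\,\mathrm ds. \tag{8}$$

The case $\eta=0$ is included, and $V_0$ may be infinite.

***Proposition 2 (Solution of Problem P)***

*Assume (6) and let $\eta>0$. For all $0\le t<T$ and $x\ge0$,*

$$\Phi_\eta(t,x)=J_\eta(t,x;k_\eta)=V_\eta(t,x)<+\infty.$$

### 3.3 Limit to the original control problem

Given a rate $h$, we use the weight designed in [1]:

$$w_s=\left(\frac{h_s}{h_0}\right)^m\exp\left(-\frac m{m+1}H_s\right). \tag{9}$$

***Proposition 3 (Minimization principle)***

*Let $h$ be positive and continuous on $[0,T)$ and satisfy (2), and let $w$ be given by (9). Then (6) holds, and*

$$A_{0,s}=h_0^m\exp\left(\frac m{m+1}H_s\right),\qquad k_{0,s}=h_s. \tag{10}$$

*Moreover, the following statements hold for all $0\le t<T$ and $x\ge0$.*

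*(a) The control $u=h$ gives $X_T=0$ almost surely and is optimal in **Problem O**. As $\eta\downarrow0$,*

$$\Phi_\eta(t,x)\uparrow\Phi(t,x)=J(t,x;h)=V_0(t,x)\quad\text{in }[0,+\infty]. \tag{11}$$

*For $(t,x)=(0,0)$, the controlled process is the bridge (1) with $X_0=X_T=0$.*

*(b) Under (3), $\Phi(t,x)$ is finite if and only if $c<1+1/m$.*

*(c) If $\Phi(t,x)$ is finite, every optimal control has the same state process as $h$.*

***Remark 1*** **Proposition 2** contains Proposition 1 of [1], whose growth assumption on $w$ implies (6). **Proposition 3** contains Proposition 3 of [1], and the choice $h_s=c/(T-s)$ gives Proposition 2 of [1]. The condition $c<1+1/m$ is assumed in Proposition 2 of [1] but is not repeated in Proposition 3 there. Without it, (11) still holds, but the common value is $+\infty$ and $h$ does not have finite running cost.

***Remark 2*** The vanishing of the expected penalty is a step in the proof in [1]. Here it is a consequence. Let $X$ be controlled by $k_\eta$, and omit $(t,x)$ from the notation. Since $\Phi_{2\eta}\le J_{2\eta}(k_\eta)=\Phi_\eta-(2\eta)^{-1}\mathbb E[X_T]$, we have

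$$0\le\eta^{-1}\mathbb E[X_T]\le2(\Phi_\eta-\Phi_{2\eta}).$$

The right-hand side tends to zero whenever $\Phi$ is finite.

***Remark 3*** We do not claim the rate $\Phi-\Phi_\eta=O(\eta)$ stated separately in Proposition 4 of [1], because it can fail. Take $T=m=1$, a constant $a$, and $h_s=1/(1-s)$. Then $A_{\eta,s}=(\eta+\sqrt{1-s})^{-1}$, and (8) gives

$$\Phi(t,x)-\Phi_\eta(t,x)\ge a\int_t^1(A_{0,s}-A_{\eta,s})\,\mathrm ds=2a\eta\ln\left(1+\frac{\sqrt{1-t}}{\eta}\right).$$

## 4. Application

The model fitted to the Nagara River data in [1] has $T=1$, positive affine functions $a$ and $\sigma^2$, and

$$h_s=\frac1{\varepsilon+s}+\frac1{1-s},\quad\varepsilon>0.$$

This rate satisfies (3) with $c=1$ and $c'=1/\varepsilon$. By **Proposition 3**, for every $m>0$ the fitted bridge is the unique optimal state process for the weight (9). Since $e^{H_s}=(\varepsilon+s)/(\varepsilon(1-s))$, the minimal cost of one day is

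$$\Phi(0,0)=\left(\frac{1+\varepsilon}{\varepsilon}\right)^m\int_0^1a_s\left(\frac{\varepsilon+s}{\varepsilon(1-s)}\right)^{\frac m{m+1}}\mathrm ds<+\infty.$$

## 5. Conclusion

The minimization principle of [1] follows from the equation for the mean count and Young's inequality. The behavior at the singular terminal time is settled by the finiteness of the total outflow. The blow-up speed (3) is needed only to decide whether the minimal cost is finite.

## Appendix

### A. Proofs

Apart from basic martingale theory, we use only the following classical theorem, and only on intervals that stay away from $T$ (see [8] and Chapter IV, Sections 1–3 of [9]).

*Let $b(s,z)$ and $g(s,z)$ be continuous on $[t,r]\times\mathbb R$. Suppose that, uniformly in $s$, $b$ is Lipschitz continuous and $g$ is $\frac12$-Hölder continuous in $z$. Then $\mathrm dX_s=b(s,X_s)\,\mathrm ds+g(s,X_s)\,\mathrm dB_s$ with $X_t=x$ has a pathwise unique strong solution on $[t,r]$.*

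***Proof of Proposition 1***

(a) Let $N_r=\int_t^ru_sX_s\,\mathrm ds$ be the outflow, and let $M_r=\int_t^r\sigma_s\sqrt{u_sX_s}\,\mathrm dB_s$. Equation (4) reads

$$X_r+N_r=x+\int_t^ra_s\,\mathrm ds+M_r,\quad t\le r<T. \tag{12}$$

Stop (12) along a localizing sequence for $M$, take expectations, and drop $X\ge0$. Monotone convergence gives

$$\mathbb E[N_T]\le x+\int_t^Ta_s\,\mathrm ds,\qquad\text{and so}\qquad\mathbb E\langle M\rangle_T\le(\max\sigma^2)\,\mathbb E[N_T]<+\infty.$$

Thus $M$ is an $L^2$-bounded martingale. Both $M$ and $N$ therefore converge at $T$, almost surely and in $L^1$. By (12), so does $X$, and taking expectations gives (5).

(b) Apply the theorem above on each $[t,r]$, $r<T$, with $b=a_s-u_sz$ and $g=\sigma_s\sqrt{u_s\max(z,0)}$. By uniqueness, the solutions agree and define $X$ on $[t,T)$. On any interval where $X<0$, the noise vanishes and the drift is positive, so $X$ cannot become negative.

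If $\int_t^Tu_s\,\mathrm ds=+\infty$, then $N_T=+\infty$ on the event $\{X_T>0\}$. By (a), this event has probability zero. □

***Proof of Proposition 2***

For now let $\eta\ge0$, and write $A=A_\eta$ and $k=k_\eta$. By (7), we have $A'=\frac m{m+1}kA$ and $A=k^m/w$. Hence, for $v\ge0$,

$$G_\eta(s,v):=\frac{v^{m+1}}{(m+1)w_s}-A_sv+A_s'=\frac1{w_s}\left(\frac{v^{m+1}}{m+1}+\frac{m\,k_s^{m+1}}{m+1}-vk_s^m\right).$$

By Young's inequality, $G_\eta(s,v)\ge0$, with equality exactly when $v=k_s$.

Take any control. By (5), for almost every $s$,

$$\mathbb E\big[X_s(A_su_s-A_s')\big]=A_s(a_s-y_s')-A_s'y_s=a_sA_s-(Ay)_s'.$$

Integrating over $[t,r]$ with $r<T$ and using the definition of $G_\eta$, we obtain the identity

$$L_r(u)+A_{\eta,r}\,y_r=A_{\eta,t}\,x+\int_t^ra_sA_{\eta,s}\,\mathrm ds+\mathbb E\int_t^rX_sG_\eta(s,u_s)\,\mathrm ds. \tag{13}$$

Now let $\eta>0$. As $r\uparrow T$, we have $A_{\eta,r}\to1/\eta$ by (6) and $y_r\to\mathbb E[X_T]$ by (5). The integrals converge monotonically, so

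$$J_\eta(t,x;u)=V_\eta(t,x)+\mathbb E\int_t^TX_sG_\eta(s,u_s)\,\mathrm ds. \tag{14}$$

The last term is non-negative and vanishes for $u=k_\eta$, which is a control by **Proposition 1**(b). Finally, $V_\eta$ is finite because $A_\eta\le1/\eta$. □

***Proof of Proposition 3***

By (9), $w^{1/m}=-\frac{m+1}{h_0}\big(e^{-H/(m+1)}\big)'$. Together with (2), this gives

$$\frac1{m+1}\int_s^Tw_q^{1/m}\,\mathrm dq=\frac1{h_0}e^{-H_s/(m+1)},$$

which proves (6) and (10).

(a) By (2) and **Proposition 1**(b), $h$ is a control with $X_T=0$. Use (13) with $\eta=0$ and $u=h=k_0$, so that its last term is zero. Dropping $A_{0,r}y_r\ge0$ and letting $r\uparrow T$ gives $J(t,x;h)\le V_0(t,x)$. By **Proposition 2**, for every $\eta>0$,

$$V_\eta(t,x)=\Phi_\eta(t,x)\le\Phi(t,x)\le J(t,x;h)\le V_0(t,x).$$

As $\eta\downarrow0$, we have $A_\eta\uparrow A_0$, and hence $V_\eta\uparrow V_0$ by monotone convergence. This proves (11).

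(b) Under (3), $H_s+c\ln(T-s)$ is bounded. By (10), $A_{0,s}$ lies between two positive multiples of $(T-s)^{-mc/(m+1)}$. Since $a$ is bounded above and away from zero, $V_0$ is finite exactly when $mc<m+1$.

(c) Let $u$ be optimal with finite cost. Then $X_T=0$, so $J_\eta(t,x;u)=V_0(t,x)$ for every $\eta>0$. The last term of (14) therefore equals $V_0-V_\eta$, which tends to zero as $\eta\downarrow0$. Since $G_\eta\to G_0$ pointwise, Fatou's lemma gives $X_sG_0(s,u_s)=0$ for almost every $(s,\omega)$. Thus $uX=hX$ almost everywhere, and $X$ solves (4) with the control $h$. Pathwise uniqueness completes the proof. □
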